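\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\crf}{\mathsf{cr}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\relu}{\mathrm{ReLU}}

\begin{document}

\title[On the size of GNNs that simulate color refinement]{On the size of graph neural networks that simulate color refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalife and Basu proved that a Graph Neural Network (GNN) of fixed size with a piecewise polynomial activation cannot simulate color refinement on all graphs. We determine, up to a constant factor, how many neurons a round by round simulation needs on graphs with at most $n$ vertices, for every continuous, non-affine, piecewise polynomial activation and with arbitrary real weights. For piecewise linear activations such as ReLU, the answer is $\Theta(\log n)$ for two rounds, $\Theta(n)$ for three rounds, and $\Theta(n^2)$ from four rounds on. The previously known lower bounds on the number of ReLU neurons were logarithmic. For all the remaining activations the answer is $\Theta(\log n)$, however many rounds are simulated. We also show that no constant number of additional iterations removes this exponential gap: a piecewise linear GNN with $I$ iterations and $N$ neurons fails on graphs of order $(2^IN)^{O(1)}$ that four rounds of color refinement tell apart.
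\end{abstract}

\maketitle

\section{Introduction}

A Graph Neural Network (GNN) assigns a vector to each vertex of a graph, and repeatedly updates it by applying a feedforward network to that vector and to the sum of the vectors of the neighbors. A basic measure of its strength is the set of pairs of vertices that it separates. The benchmark for this is color refinement, also called the one-dimensional Weisfeiler--Leman algorithm. No GNN separates more vertices than color refinement, and for each $n$ some GNN separates just as many on the graphs of order at most $n$ \cite{Mor19,Xu19,Gro21}. The latter network grows with $n$, and Grohe \cite{Gro21} asked whether it has to.

The answer depends on the activation function. With an analytic non-polynomial activation, one neuron per iteration is enough \cite{Ami23,BKR24}. For the sigmoid and related functions the weights can even be integers if Schanuel's conjecture holds \cite{KL26}. For piecewise polynomial activations, Khalife and Basu \cite{KB23} proved that growth is unavoidable: any such GNN, run for any fixed number of iterations, confuses the roots of two non-isomorphic trees of depth two. Their theorem does not state a rate of growth, although it is remarked in \cite{Kha23} that explicit bounds can be derived by counting the regions of a network.

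The quantitative results that we know of are of two kinds. Those of the first kind count neurons, and are logarithmic. Aamand et al.\ \cite{Aam22} showed that $\Omega(\log n)$ ReLU units are needed when the messages are integer vectors. They also gave a \emph{randomized} GNN of polylogarithmic size that succeeds with high probability on each given graph. Amir et al.\ \cite[Appendix B.2]{Ami23} gave a lower bound, logarithmic in the size of the alphabet, for piecewise linear networks whose sums encode multisets injectively. Results of the second kind count bits. Rosenbluth \cite{Ros26} showed that a fixed ReLU GNN with rational weights takes only polynomially many values on graphs of order $n$. Cui, Guo, Wei and Su \cite{CGWS} showed that a deterministic simulation of one round with short color names needs a product of depth, message width and precision that is linear in the number of edges. Counting bits does not bound the number of neurons when precision is unrestricted, since a single real number can then hold a whole graph.

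In this article we find the correct rate of growth in the theorem of Khalife and Basu, for every continuous non-affine piecewise polynomial activation (Theorem~\ref{thm:main}). These activations split into two classes. The piecewise linear ones need $\Theta(n^2)$ neurons as soon as four rounds are simulated. This improves the known lower bounds exponentially, and it shows that the construction of \cite{Aam22} has no deterministic counterpart of comparable size, even with real weights. On the other hand, a single piece of degree two or more brings the size down to $\Theta(\log n)$. The lower bounds come from effective versions of the theorem of Khalife and Basu (Theorems~\ref{thm:poly} and~\ref{thm:linear}). Like the original, these cover GNNs that run for any fixed number of iterations. Some restriction on the iterations is natural, since a single recurrent ReLU GNN matches color refinement if it is given the order of the graph and may run for a time that depends on the input \cite{RG25}.

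Section~\ref{sec:statement} contains the definitions and the theorems, and Section~\ref{sec:overview} describes the ideas of the proofs. The lower bounds are proved in Sections~\ref{sec:poly} and~\ref{sec:linear}, and the matching upper bounds in Section~\ref{sec:upper}.

\section{Formal statement of results}\label{sec:statement}

Graphs are finite, simple and undirected. As in the main theorem of \cite{KB23}, all vertices carry the same initial color. The \emph{order} of a graph is its number of vertices, and a \emph{rooted graph} is a graph with a chosen vertex. We write $w\sim v$ for adjacency and $\{\{\cdots\}\}$ for multisets. Logarithms are in base two.

\begin{definition}[Activations]
A function $\sigma:\R\to\R$ is \emph{piecewise polynomial} with $r$ pieces and degree $d$ if $\R$ is partitioned into $r$ intervals, the \emph{pieces}, on each of which $\sigma$ is a polynomial of degree at most $d$. A piece may be a single point, and we always take $r\ge2$ and $d\ge1$. If $d=1$ is possible, $\sigma$ is \emph{piecewise linear}.
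\end{definition}

\begin{definition}[Networks and patterns]
A \emph{network} with activation $\sigma$ is a finite sequence of neurons. Each neuron applies $\sigma$ to its \emph{argument}, an affine function of the inputs and of the earlier neurons. The outputs are affine functions of the inputs and the neurons. All coefficients are arbitrary reals. The \emph{size} is the number of neurons. The \emph{pattern} of an input is the list of the pieces that contain the arguments of the neurons.
\end{definition}

A network of size $N$ has at most $r^N$ patterns. On the inputs with a given pattern it agrees with a polynomial map of degree at most $d^N$, obtained by replacing each occurrence of $\sigma$ by the corresponding polynomial.

\begin{definition}[Color refinement]
The color $\crf^0(G,v)$ is a constant, and
\[
\crf^{t+1}(G,v)=\big(\crf^t(G,v),\ \{\{\crf^t(G,w):w\sim v\}\}\big).
\]
\end{definition}

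\begin{definition}[GNN]
A \emph{GNN with $I\ge1$ iterations} consists of a vector $\xi^0\in\R^q$ and networks $\comb_1,\dots,\comb_I:\R^{2q}\to\R^q$. It computes the embeddings $\xi^0(G,v)=\xi^0$ and
\[
\xi^{t}(G,v)=\comb_t\Big(\xi^{t-1}(G,v),\ \sum_{w\sim v}\xi^{t-1}(G,w)\Big).
\]
The dimension $q$ is unrestricted. The \emph{total size} $N$ is the sum of the sizes of the $\comb_t$, and we assume $N\ge1$. The GNN is \emph{recurrent} if all the $\comb_t$ are the same network $\comb$. Two rooted graphs $(G,s)$ and $(G',s')$ \emph{collide} if $\xi^t(G,s)=\xi^t(G',s')$ for all $t\le I$.
\end{definition}

We omit $G$ from the notation when there is no risk of confusion.

\begin{definition}[Simulation]
A GNN \emph{simulates $T$ rounds on order $n$} if, for all $t\le T$ and all rooted graphs $(G,v)$, $(G',v')$ of order at most $n$,
\[
\xi^t(G,v)=\xi^t(G',v')\quad\Longrightarrow\quad \crf^t(G,v)=\crf^t(G',v').
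\]
We let $S_\sigma(n,T)$ be the least size of $\comb$ among the recurrent GNNs with activation $\sigma$ that do so.
\end{definition}

This is the notion of simulation in \cite[Theorem VIII.4]{Gro21}. Color refinement stabilizes on the disjoint union of $G$ and $G'$ within $2n$ rounds, so we only consider $T\le2n$. The result that we strengthen is the following. It implies that $S_\sigma(n,2)$ is unbounded.

\begin{theorem}[Khalife and Basu \cite{KB23}]\label{thm:KB}
For every GNN with a piecewise polynomial activation and any number $I$ of iterations, there are two rooted trees of depth two that collide and whose roots have different colors $\crf^2$.
\end{theorem}

Our main result gives the order of magnitude of $S_\sigma$.

\begin{theorem}\label{thm:main}
Let $\sigma$ be continuous, piecewise polynomial and not affine. The following hold for large $n$, with constants that depend only on $\sigma$.
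\begin{itemize}
\item[(a)] If $\sigma$ is piecewise linear, then
\[
S_\sigma(n,T)=\begin{cases}\Theta(\log n)&\text{if }T=2,\\ \Theta(n)&\text{if }T=3,\\ \Theta(n^2)&\text{if }4\le T\le 2n.\end{cases}
\]
\item[(b)] Otherwise, $S_\sigma(n,T)=\Theta(\log n)$ for all $2\le T\le 2n$.
\end{itemize}
\end{theorem}

The lower bounds are consequences of the next two theorems, which assume neither continuity nor recurrence. The bounds in them do not depend on the weights or on the dimension $q$.

\begin{theorem}\label{thm:poly}
Consider a GNN with $I$ iterations and total size $N$, whose activation has $r$ pieces and degree $d$. Then the trees of Theorem~\ref{thm:KB} can be chosen of order at most $\big(4I(rd)^N\big)^8$.
\end{theorem}

\begin{theorem}\label{thm:linear}
There is an absolute constant $c$ with the following property. Consider a GNN with $I$ iterations and total size $N$, whose activation is piecewise linear with $r$ pieces.
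\begin{itemize}
\item[(a)] If $I=3$, two rooted graphs of order at most $cN\log r$ with different root colors $\crf^3$ collide.
\item[(b)] If $I=4$, two rooted graphs of order at most $c\sqrt{N\log r}$ with different root colors $\crf^4$ collide.
\item[(c)] For any $I$, two rooted graphs of order at most $(2^IrN)^c$ with different root colors $\crf^4$ collide.
\end{itemize}
\end{theorem}

\begin{remark}
By the case $T=2$ of Theorem~\ref{thm:main}, the exponential dependence on $N$ in Theorem~\ref{thm:poly} is necessary for every continuous non-affine activation. Parts (a) and (b) of Theorem~\ref{thm:linear} are likewise optimal in $N$. Part (c) shows that a piecewise linear GNN with any constant number of iterations needs $n^{\Omega(1)}$ neurons to separate what $\crf^4$ separates. We do not know the best exponent in (c), or whether the factor $2^I$ is needed.
\end{remark}

\section{Overview of the proofs}\label{sec:overview}

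The proof of Theorem~\ref{thm:KB} in \cite{KB23} counts the values of the root embedding, which requires control of the additive group generated by products of weights. For Theorem~\ref{thm:poly} we use the same trees, but we count something that does not involve the weights. We sort the children of the root by their patterns, and record the power sums of the degrees in each class. These integers determine the embeddings of the root. The classical pigeonhole argument for the Prouhet--Tarry--Escott problem \cite[Chapter XXI]{HW} then gives a collision.

Theorem~\ref{thm:linear} uses dense graphs, in which a vertex can learn $k^2$ bits from $O(k)$ other vertices in three rounds. We arrange that the sums received by this vertex have the form $y(\alpha)+y'(\beta)$, where $\alpha$ and $\beta$ are the two halves of these bits. Unless the network has $\Omega(k^2)$ neurons, the four corners of some rectangle $\{\alpha,\alpha'\}\times\{\beta,\beta'\}$ have the same pattern. The network is affine on these corners, so the two diagonals give the same sum. The use of an additive relation inside a linear region appears in \cite{Ami23}. Here the relation has to be forced by the graph, because the earlier iterations are free to choose their encoding.

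With more iterations this argument breaks down, since the root can send information back and so change the patterns. For part (c) we attach many subgraphs to the root and treat the neurons one at a time. At each step we fix a few subgraphs, chosen to move the sums at the root away from the breakpoints of the next neuron. We also confine the other subgraphs to a family so narrow that they cannot move the sums back. In the end the GNN acts as a polynomial of degree at most $I$ on a large family, and a box of dimension $I+1$ replaces the rectangle.

For the upper bounds we need messages among which no $2n$ satisfy a linear relation with small integer coefficients. If $\sigma$ has a nonlinear piece, we use powers with exponent about $4n^2$, which cost $O(\log n)$ squarings. If $\sigma$ is piecewise linear, we use inverses modulo a prime $p$, which Euclid's algorithm computes with $O(\log p)$ neurons. Hashing modulo a prime is also used in \cite{Aam22}, with different hash functions.

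\section{Collisions for piecewise polynomial activations}\label{sec:poly}

Fix a GNN as in Theorem~\ref{thm:poly} and put $E=Id^N$. For a finite set $A$ of integers $k\ge2$, let $\mathcal T[A]$ be the tree whose root $s$ has one child for each $k\in A$, this child being adjacent to $k-1$ leaves. The color $\crf^2(s)$ determines $A$.

The leaves below a given child have the same embeddings, by symmetry. The \emph{type} of $k\in A$ is the list of the patterns of $\comb_1,\dots,\comb_I$ at the corresponding child and at its leaves. It may depend on all of $A$, but there are at most $r^{2N}$ types. The \emph{signature} of $A$ is the family of integers
\[
\sum_{k\in A\text{ of type }\pi}k^e,\qquad \pi\text{ a type},\quad 0\le e\le E.
\]

\begin{lemma}\label{lem:signature}
If $A$ and $A'$ have the same signature, then $\mathcal T[A]$ and $\mathcal T[A']$ collide.
\end{lemma}

\begin{proof}
Suppose that both roots have the embeddings $z_0,\dots,z_t$ at times $0,\dots,t$, where $t<I$. This is true for $t=0$. Fix a type $\pi$, and let $\phi_\tau$ and $\psi_\tau$ be the polynomial maps that it prescribes for $\comb_\tau$ at a child and at its leaves. Define polynomial maps in one variable by $P_0=Q_0=\xi^0$ and, for $1\le\tau\le t$,
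\begin{align*}
P_\tau(k)&=\phi_\tau\big(P_{\tau-1}(k),\ z_{\tau-1}+(k-1)Q_{\tau-1}(k)\big),\\
Q_\tau(k)&=\psi_\tau\big(Q_{\tau-1}(k),\ P_{\tau-1}(k)\big).
\end{align*}
In either tree, a child of degree $k$ and type $\pi$ has embedding $P_\tau(k)$ at time $\tau$, and its leaves have embedding $Q_\tau(k)$. Let $N_\tau$ be the size of $\comb_\tau$. By induction, $P_\tau$ and $Q_\tau$ have degree at most $\tau d^{N_1+\dots+N_\tau}\le E$. The sum of $P_t(k)$ over the children of type $\pi$ is therefore the same in both trees. Summing over $\pi$, the roots receive the same sum in iteration $t+1$, so they agree at time $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Let $W=r^{2N}(E+1)^2$ and $m=4W^2$. There are at least $2^m$ sets $A\subseteq\{2,\dots,2m+1\}$ with $m$ elements. Each entry of their signatures takes at most $(2m+1)^{E+1}$ values. The number of signatures is thus at most
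\[
(2m+1)^W\le(3W)^{2W}<4^{2W^2}=2^m.
\]
Two sets share a signature, and Lemma~\ref{lem:signature} applies. Since $W\le(2I(rd)^N)^2$, the trees have order at most $1+m(2m+1)\le48W^4\le(4I(rd)^N)^8$.
\end{proof}

\begin{remark}
This proof does not use that the pieces are intervals. It therefore covers the definition of piecewise polynomial functions in \cite{KB23}, where they are arbitrary sets.
\end{remark}

\section{Collisions for piecewise linear activations}\label{sec:linear}

Throughout this section $\sigma$ is piecewise linear with $r$ pieces. Let $X=\{0,1\}^{k\times k}$. The \emph{branch} with matrix $x\in X$ is a graph on a set $U$ of $\nu=5k+1$ vertices, namely a \emph{hub} $u$ and vertices $a_i,\bar a_i,b_i,c_i,p_i$ for $1\le i\le k$. Its edges are as follows:
\begin{itemize}
\item $u$ is adjacent to every $a_i$ and every $\bar a_i$;
\item $b_i$ is adjacent to $a_i$ and to $p_1,\dots,p_{i-1}$;
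\item $c_j$ is adjacent to $p_1,\dots,p_j$ and, for each $i$, to $a_i$ if $x_{ij}=1$ and to $\bar a_i$ if $x_{ij}=0$.
\end{itemize}
The rooted graph $\Gamma[x_1,\dots,x_m]$ consists of disjoint branches with matrices $x_1,\dots,x_m$ and a root $s$ adjacent to their hubs. It has order $1+m\nu$. Whatever the matrices,
\begin{equation}\label{eq:degrees}
\deg s=m,\qquad \deg u=2k+1,\qquad \deg b_i=i,\qquad \deg c_j=k+j.
\end{equation}

\begin{lemma}\label{lem:decode}
For fixed $k$, the color $\crf^4(s)$ determines $\{\{x_1,\dots,x_m\}\}$.
\end{lemma}

\begin{proof}
The color $\crf^2$ of a vertex determines the degrees of its neighbors. Consider the neighbors of a hub $u$. By \eqref{eq:degrees}, $s$ and the $\bar a_i$ have no neighbor of degree at most $k$. The vertex $a_i$ has exactly one, of degree $i$. Moreover, for $1\le j\le k$, it has a neighbor of degree $k+j$ if and only if $x_{ij}=1$. Hence $\crf^3(u)$ determines the matrix of the branch, and the lemma follows.
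\end{proof}

\subsection{Three and four iterations}

\begin{lemma}\label{lem:rectangle}
Let $\Psi$ be a network of size at most $N$, where $N\ge1$. Let $Y$ be a set with $|Y|>r^{3N}$, and let $y,y'$ map $Y$ to the input space of $\Psi$. Put $\Phi(\alpha,\beta)=\Psi(y(\alpha)+y'(\beta))$. Then there are $\alpha\ne\alpha'$ and $\beta\ne\beta'$ in $Y$ with
\[
\Phi(\alpha,\beta)+\Phi(\alpha',\beta')=\Phi(\alpha,\beta')+\Phi(\alpha',\beta).
\]
\end{lemma}

\begin{proof}
Let $R=r^N$ and fix $R+1$ elements of $Y$. For each $\beta\in Y$, two of them, $\alpha\neq\alpha'$, give inputs $y(\alpha)+y'(\beta)$ and $y(\alpha')+y'(\beta)$ with a common pattern. There are at most $R\binom{R+1}2\le R^3$ possibilities for the pair and the pattern, so some possibility occurs for two elements $\beta\ne\beta'$. On the four resulting inputs $\Psi$ agrees with one affine map, and affine maps satisfy the identity.
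\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a) and (b)]
We begin with (b). Let $k$ be the least positive even integer with $k^2/2>3N\log r$, and consider the graphs $\Gamma[x_1,x_2]$, of order $10k+3$. The embedding $\xi^1$ of a vertex depends only on its degree. By \eqref{eq:degrees}, its values at $s$, $u$, $b_i$ and $c_j$ are independent of the matrices. Consequently, for $t\le2$, the embedding $\xi^t(s)$ is independent of the matrices, while $\xi^t(a_i)$ and $\xi^t(\bar a_i)$ depend only on $i$ and on row $i$ of the matrix of their branch.

Write a matrix as $(\alpha,\beta)$, where $\alpha$ and $\beta$ are its top and bottom halves. Each half ranges over a set of $2^{k^2/2}>r^{3N}$ elements. The three sums received by the hub in iterations $1,2,3$ form a vector $y(\alpha)+y'(\beta)$, for two fixed maps $y$ and $y'$. Composing $\comb_1$, $\comb_2$ and $\comb_3$ gives a network $\Psi$ of size at most $N$ with
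\[
\big(\xi^0(u),\dots,\xi^3(u)\big)=\Psi\big(y(\alpha)+y'(\beta)\big).
\]
The sum of these vectors over the two hubs determines $\xi^0(s),\dots,\xi^4(s)$. Lemma~\ref{lem:rectangle} thus gives a collision between $\Gamma[(\alpha,\beta),(\alpha',\beta')]$ and $\Gamma[(\alpha,\beta'),(\alpha',\beta)]$. Their root colors $\crf^4$ differ by Lemma~\ref{lem:decode}.

For (a), let $k$ be the least integer larger than $3N\log r$. Given $x^1,x^2\in\{0,1\}^{2k}$, form a graph on the $4k+5$ vertices $s,u_1,u_2,\bar u_1,\bar u_2$ and $c_j,p_j$ for $1\le j\le 2k$. Join the root $s$ to $u_1$ and $u_2$. Join $c_j$ to $p_1,\dots,p_j$ and, for $i=1,2$, to $u_i$ if $x^i_j=1$ and to $\bar u_i$ otherwise. Then $\deg s=2$ and $\deg c_j=j+2$. So $\crf^2(u_i)$ determines $x^i$, and $\crf^3(s)$ determines $\{\{x^1,x^2\}\}$.

In iterations $1$ and $2$ the vertex $u_i$ receives the sums $\xi^t(s)+\sum_jx^i_j\,\xi^t(c_j)$ for $t=0,1$. These are fixed affine functions of $x^i$. Splitting $x^i=(\alpha,\beta)$ with $\alpha,\beta\in\{0,1\}^k$, we get $(\xi^0(u_i),\xi^1(u_i),\xi^2(u_i))=\Psi(y(\alpha)+y'(\beta))$ for a network $\Psi$ of size at most $N$. Lemma~\ref{lem:rectangle} gives a collision as before.
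\end{proof}

\subsection{Any number of iterations}

We start with three auxiliary facts. The last is the box theorem of Erd\H{o}s \cite{Erd64}, with its usual proof.

\begin{lemma}\label{lem:dimension}
In proving Theorem~\ref{thm:linear}(c), we may assume $q\le(I+1)(N+1)$.
\end{lemma}

\begin{proof}
Let $A$ be the adjacency matrix of the input graph. Let $o_j$ be the vector, indexed by the vertices, of the outputs of neuron $j$, and let $t_j$ be the iteration of this neuron. Let $o_0$ be the all-ones vector and $t_0=0$. Let $\eta^t(v)$ list the numbers $(A^eo_j)(v)$ with $0\le j\le N$, $e\ge0$ and $t_j+e\le t$, padded with zeros to length $(I+1)(N+1)$. By induction on $t$, the embedding $\xi^t(v)$ is a fixed linear function of $\eta^t(v)$. Each number listed in $\eta^t(v)$ is an entry of $\eta^{t-1}(v)$, an entry of $\sum_{w\sim v}\eta^{t-1}(w)$, or the output of a neuron of iteration $t$. So $\eta$ is computed by a GNN with $I$ iterations and total size $N$, and its collisions are collisions for $\xi$.
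\end{proof}

\begin{lemma}\label{lem:grid}
Let $D,K\ge1$ and $0\le e\le D$ be integers, and let $\varepsilon=(K+1)^{-3DK}$. For every nonzero polynomial $Q$ on $\R^e$ of degree at most $K$, there is $\kappa\in\{0,\dots,K\}^e$ such that $Q$ has no zero in $\kappa+[-\varepsilon,\varepsilon]^e$.
\end{lemma}

\begin{proof}
The case $e=0$ is trivial. Otherwise, Lagrange interpolation on the grid $\{0,\dots,K\}^e$ gives
\[
Q=\sum_\mu Q(\mu)\ell_\mu,\qquad \ell_\mu(y)=\prod_{i=1}^e\ \prod_{\substack{0\le a\le K\\ a\ne\mu_i}}\frac{y_i-a}{\mu_i-a}.
\]
Let $\kappa$ maximize $|Q|$ on the grid, so that $Q(\kappa)\ne0$. On $[-1,K+1]^e$, each of the $eK$ factors of $\ell_\mu$ is at most $K+1$ in absolute value and is $1$-Lipschitz for the sup norm. Thus $\ell_\mu$ is $D(K+1)^{DK}$-Lipschitz there. For $\|\zeta\|_\infty\le\varepsilon$ we obtain
\[
|Q(\kappa+\zeta)-Q(\kappa)|\le|Q(\kappa)|\,(K+1)^D\,D\,(K+1)^{DK}\varepsilon<|Q(\kappa)|.\qedhere
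\]
\end{proof}

\begin{lemma}\label{lem:box}
Let $F\subseteq X_1\times\dots\times X_h$ have density $\rho$, where the $X_i$ are finite. If $\rho^{2^h}>h/\min_i|X_i|$, then $F$ contains a product of $h$ two-element sets.
\end{lemma}

\begin{proof}
Choose $x_i^0,x_i^1\in X_i$ uniformly and independently. Let $\rho_i$ be the probability that $(x_1^{\omega_1},\dots,x_i^{\omega_i},x_{i+1}^0,\dots,x_h^0)\in F$ for all $\omega\in\{0,1\}^i$. Conditioning on everything except $x_i^0,x_i^1$ and applying the Cauchy--Schwarz inequality gives $\rho_i\ge\rho_{i-1}^2$. Hence $\rho_h\ge\rho^{2^h}$. This exceeds the probability that $x_i^0=x_i^1$ for some $i$.
\end{proof}

Now fix the GNN, with $q$ as in Lemma~\ref{lem:dimension}, and number its neurons $1,\dots,N$ in the order of evaluation. The integer $k\ge2$ will be chosen at the end. Set
\begin{gather*}
D=Iq(1+Iq),\qquad K=4Ir\nu ND,\qquad m=NDK+2^I,\\
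\varepsilon=(K+1)^{-3DK},\qquad \delta^{-1}=(2m/\varepsilon)^D(K+1)^Dr^\nu.
\end{gather*}

\begin{definition}[Stable configurations]
A \emph{configuration} $(L,F)$ consists of a list $L$ of at most $m$ matrices and a nonempty set $F\subseteq X$. Its \emph{completions} are the graphs $\Gamma[L,x_1,\dots,x_f]$ with $f=m-|L|$ and $x_1,\dots,x_f\in F$. The branches given by $L$ are \emph{frozen} and the others are \emph{free}. The configuration is \emph{$j$-stable} if each of the neurons $1,\dots,j$ satisfies two conditions:
\begin{itemize}
\item at $s$, and at each given vertex of a frozen branch, it uses the same piece in all completions;
\item for each $w\in U$, it uses the same piece at the copies of $w$ in all free branches of all completions.
\end{itemize}
\end{definition}

Appending elements of $F$ to $L$ and shrinking $F$ both preserve $j$-stability.

\begin{lemma}\label{lem:statistic}
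Let $(L,F)$ be $j$-stable. There is a map $g:X\to\R^D$, whose coordinates are polynomials of degree at most $I$ in the matrix entries, such that the following hold for all completions, with $y=\sum_{i=1}^fg(x_i)$.
\begin{itemize}
\item[(i)] If $j=N$, then $y$ determines $\xi^0(s),\dots,\xi^I(s)$.
\item[(ii)] If $j<N$, the argument of neuron $j+1$ equals $P_v(y)$ when the vertex $v$ is $s$ or lies in a frozen branch. It equals $P_{w,x}(y)$ at the copy of $w\in U$ in a free branch with matrix $x$. Here $P_v$ and $P_{w,x}$ are polynomials of degree at most $I$ that do not depend on the completion.
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ be the iteration of neuron $j+1$, or $t=I$ if $j=N$. By stability, in each iteration before $t$, every vertex applies an affine map that does not depend on the completion. All free copies of a vertex $w\in U$ apply the same map.

Put $z^\tau=(1,\xi^0(s),\dots,\xi^{\tau-1}(s))$. The entries of the adjacency matrix of a branch are affine functions of its matrix $x$, and the only neighbor outside the branch is $s$. Induction on $\tau$ therefore shows that, in a free branch with matrix $x$,
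\begin{equation}\label{eq:free}
\xi^\tau(w)=M_{\tau,w}(x)\,z^\tau\qquad(0\le\tau<t).
\end{equation}
Here $M_{\tau,w}$ is a fixed $q\times(1+\tau q)$ matrix of polynomials of degree at most $\tau$. Let $g(x)$ list the entries of the matrices $M_{\tau,u}(x)$ of the hub for $\tau<t$, padded with zeros to length $D$. The embeddings of the free hubs at time $\tau$ then add up to $Y_\tau z^\tau$, where the matrix $Y_\tau$ is a block of $y$.

It follows by induction on $\tau\le t$ that the input of $\comb_\tau$, at $s$ and at each vertex of a frozen branch, is a fixed polynomial map of $y$ of degree at most $\tau$. Indeed, the only step that is not affine is the product $Y_{\tau-1}z^{\tau-1}$, which raises the degree by at most one. This proves (i). By \eqref{eq:free}, the same statement holds at a copy of $w$ in a free branch, with a polynomial map that depends on $w$ and $x$. Finally, the neurons of iteration $t$ that precede neuron $j+1$ use fixed pieces. So the argument of neuron $j+1$ is a fixed affine function of the input of $\comb_t$, which proves (ii).
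\end{proof}

\begin{lemma}\label{lem:steer}
For each $j\le N$ there is a $j$-stable configuration $(L,F)$ such that $|L|\le jDK$, the list $L$ has at most $j(D+1)$ distinct entries, and $|F|\ge\delta^j|X|$.
\end{lemma}

\begin{proof}
For $j=0$ take $L$ empty and $F=X$. Suppose that $(L,F)$ is given for some $j<N$, and take $g$ and the polynomials of Lemma~\ref{lem:statistic}.

\emph{Narrowing the family.} Let $e\le D$ be the dimension of the affine hull of $g(F)$. Choose $x^{(0)},\dots,x^{(e)}\in F$ whose images span a simplex of maximum $e$-dimensional volume, and put $g_i=g(x^{(i)})-g(x^{(0)})$. Every $x\in F$ satisfies
\[
g(x)=g(x^{(0)})+\sum_{i=1}^e\lambda_i(x)\,g_i\qquad\text{with }\lambda(x)\in[-1,1]^e,
\]
because replacing $x^{(i)}$ by $x$ multiplies the volume by $|\lambda_i(x)|$. Cut $[-1,1]^e$ into cubes of side $\varepsilon/m$. One of them gives a set $F_1\subseteq F$ with $|F_1|\ge(2m/\varepsilon)^{-D}|F|$, and a point $\lambda^*$ with $\|\lambda(x)-\lambda^*\|_\infty\le\varepsilon/m$ for all $x\in F_1$.

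\emph{Freezing branches.} For $\kappa\in\{0,\dots,K\}^e$, let $L_\kappa$ be obtained from $L$ by appending, for each $1\le i\le e$, exactly $\kappa_i$ copies of $x^{(i)}$ and $K-\kappa_i$ copies of $x^{(0)}$. There is room for this since $f=m-|L|\ge DK$. A completion of $(L_\kappa,F_1)$ is also a completion of $(L,F)$. As such, it has $y=\Lambda(\kappa+\zeta)$ for some $\zeta\in[-\varepsilon,\varepsilon]^e$, where
\[
\Lambda(\omega)=f\,g(x^{(0)})+\sum_{i=1}^e\big((f-eK)\lambda_i^*+\omega_i\big)g_i.
\]
The affine map $\Lambda$ does not depend on $\kappa$.

\emph{Choosing $\kappa$.} For $x\in F_1$, let $\mathcal P_x$ consist of the following polynomials:
\begin{itemize}
\item $P_s$, and the $P_v$ for the vertices of one frozen branch per distinct entry of $L$;
\item $P_{w,x^{(0)}},\dots,P_{w,x^{(e)}}$ and $P_{w,x}$, for all $w\in U$.
\end{itemize}
Then $|\mathcal P_x|\le\nu(N(D+1)+2)\le4\nu ND$. Let $Q_x$ be the product of the nonzero polynomials among the $P\circ\Lambda-\gamma$, where $P\in\mathcal P_x$ and $\gamma$ is one of the at most $r-1$ finite endpoints of the pieces. Its degree is at most $K$. Lemma~\ref{lem:grid} gives a point $\kappa(x)$ such that each $P\circ\Lambda-\gamma$ has constant sign (positive, negative or zero) on $\kappa(x)+[-\varepsilon,\varepsilon]^e$. For every $P\in\mathcal P_x$, the values of $P\circ\Lambda$ on this cube thus lie in a single piece.

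Record $\kappa(x)$ and the $\nu$ pieces obtained for the polynomials $P_{w,x}$. There are at most $(K+1)^Dr^\nu$ records. Let $F_2\subseteq F_1$ be a largest set with a common record, and let $\kappa$ be its grid point. Then $|F_2|\ge\delta|F|$.

In the completions of $(L_\kappa,F_2)$, neuron $j+1$ uses a fixed piece at $s$, at each vertex of the selected frozen branches, at each vertex of the newly frozen branches, and at the free copies of each $w$. Every other frozen branch is exchanged with a selected one by an automorphism, so it uses the same pieces. Hence $(L_\kappa,F_2)$ is $(j+1)$-stable. We have appended at most $DK$ entries to $L$, of which at most $D+1$ are distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(c)]
Take the $N$-stable configuration $(L,F)$ of Lemma~\ref{lem:steer} and its map $g$ from Lemma~\ref{lem:statistic}. Put $h=I+1$. Split the $k^2$ matrix entries into $h$ blocks of at least $\lfloor k^2/h\rfloor$ entries, so that $X=X_1\times\dots\times X_h$. Lemma~\ref{lem:box} applies to $F$ if
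\begin{equation}\label{eq:k}
\lfloor k^2/h\rfloor>2^hN\log(1/\delta)+\log h.
\end{equation}
Let $B=2^IrN$. With absolute implied constants, we have $D\le B^{O(1)}$ and $K,m\le B^{O(1)}k$. Hence
\[
\log(1/\delta)=D\log(2m)+(3D^2K+D)\log(K+1)+\nu\log r\le B^{O(1)}k\log k.
\]
So \eqref{eq:k} holds for $k=B^{c_0}$, where $c_0$ is a sufficiently large absolute integer. The completions then have order $1+m\nu\le B^{O(1)}$.

Let $\prod_i\{x_i^0,x_i^1\}\subseteq F$ be the box given by Lemma~\ref{lem:box}. Call its corner $(x_1^{\omega_1},\dots,x_h^{\omega_h})$ even or odd according to the parity of $\sum_i\omega_i$. A monomial of degree at most $I$ involves no variable from at least one of the $h$ blocks. Its sum over the $2^I$ even corners therefore equals its sum over the $2^I$ odd corners, and the same is true of $g$.

There are at least $2^I$ free branches. Form one completion with the even corners and one with the odd corners, filling the remaining free branches of both with the same element of $F$. The two completions have the same vector $y$, so they collide by Lemma~\ref{lem:statistic}(i). Their multisets of matrices differ, so their root colors $\crf^4$ differ by Lemma~\ref{lem:decode}.
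\end{proof}

\section{Networks of optimal size}\label{sec:upper}

Fix $n$. Let $\mathcal C_t$ be the set of values of $\crf^t$ on rooted graphs of order at most $n$. Its cardinality is nondecreasing in $t$, and
\begin{equation}\label{eq:count}
|\mathcal C_1|\le n,\qquad|\mathcal C_2|\le4^n,\qquad|\mathcal C_t|\le2^{n^2}.
\end{equation}
The second bound holds because $\crf^2$ is determined by a multiset of fewer than $n$ degrees from $\{1,\dots,n-1\}$. The third follows by counting graphs.

Following Bravo, Kozachinskiy and Rojas \cite{BKR24}, we give a vertex weight $n$ and each of its neighbors weight $1$, and we aim for a form of linear independence among the messages. For $\gamma=\crf^{t+1}(v)\in\mathcal C_{t+1}$ and $\chi\in\mathcal C_t$, put
\[
\mu_\gamma(\chi)=n\cdot\mathbf 1[\crf^t(v)=\chi]+|\{w\sim v:\crf^t(w)=\chi\}|.
\]
The vector $\mu_\gamma$ has at most $n$ nonzero entries, all smaller than $2n$. It determines $\gamma$, since $\crf^t(v)$ is the only color whose entry is at least $n$.

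In $T$ iterations on graphs of order at most $n$, a combination function receives only finitely many inputs. So a network has to compute the intended function only on a finite set.

\subsection{Activations that are not piecewise linear}

The next lemma is proved by the Wronskian argument of Newman and Slater \cite{NS79}.

\begin{lemma}\label{lem:wronskian}
Let $f_1,\dots,f_m\in\mathbb C[Z]$ be nonzero and pairwise non-proportional, and let $E\ge m^2$. Then $f_1^E,\dots,f_m^E$ are linearly independent.
\end{lemma}

\begin{proof}
Suppose not. Passing to a subfamily, assume that the powers are minimally dependent, so $m\ge2$. Dividing by their greatest common divisor, assume that the $f_i$ have no common root. Let $\Delta\ge1$ be the largest of their degrees and $\Sigma\le m\Delta$ the sum of their degrees.

Let $W_j$ be the Wronskian of the $f_i^E$ with $i\ne j$. By minimality, the $W_j$ are nonzero and are constant multiples of one another. The column of $f_i^E$ is divisible by $f_i^{E-m+2}$. Given $z\in\mathbb C$, choose $j$ with $f_j(z)\ne0$. Then $W_j$, and hence $W_1$, vanishes at $z$ to order at least $(E-m+2)\sum_{i=1}^m\operatorname{ord}_zf_i$. Summing over $z$ gives $\deg W_1\ge(E-m+2)\Sigma$. Choosing instead $j$ with $\deg f_j=\Delta$ gives $\deg W_1\le E(\Sigma-\Delta)$. Thus $E\Delta\le(m-2)\Sigma<m^2\Delta$, a contradiction.
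\end{proof}

\begin{lemma}\label{lem:upperpoly}
If $\sigma$ is piecewise polynomial but not piecewise linear, then $S_\sigma(n,T)=O(\log n)$, uniformly in $T$.
\end{lemma}

\begin{proof}
Let $\theta\in\R$ be transcendental, and let $E$ be the power of two with $4n^2\le E<8n^2$. Consider the one-dimensional embeddings
\[
\xi^0=1,\qquad\xi^{t+1}(v)=\Big(1+\theta\Big(n\,\xi^t(v)+\sum_{w\sim v}\xi^t(w)\Big)\Big)^E.
\]
A vertex of color $\gamma\in\mathcal C_t$ has embedding $P_\gamma(\theta)$ at time $t$, where $P_\gamma\in\mathbb Z[Z]$. Explicitly, $P_\gamma=1$ for the unique $\gamma\in\mathcal C_0$, and for $\gamma\in\mathcal C_{t+1}$,
\[
P_\gamma=f_\gamma^E,\qquad f_\gamma=1+Z\sum_{\chi\in\mathcal C_t}\mu_\gamma(\chi)P_\chi.
\]

We claim that the polynomials of any at most $2n$ distinct colors of $\mathcal C_t$ are linearly independent. This is clear for $t=0$. Assume it for $t$. For distinct $\gamma,\gamma'\in\mathcal C_{t+1}$, the vector $\mu_\gamma-\mu_{\gamma'}$ is nonzero and has at most $2n$ nonzero entries, so $f_\gamma\ne f_{\gamma'}$. Both have constant term $1$, so they are not proportional. Lemma~\ref{lem:wronskian} gives the claim for $t+1$. In particular, distinct colors have distinct polynomials, and these take distinct values at $\theta$.

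It remains to compute the update, which takes $\log E=O(\log n)$ squarings. Near some point $b$, the function $\sigma$ is a polynomial of degree exactly $d'\ge2$. Its finite difference of order $d'-2$, with a small step $\eta$, is a polynomial of degree exactly two near $b$. So on any finite set, and for small enough $\eta'>0$, the square $x^2$ is an affine function of $x$ and of the $d'-1$ neurons $\sigma(b+i\eta+\eta'x)$, $0\le i\le d'-2$.
\end{proof}

\subsection{Piecewise linear activations}

We describe these networks as programs on a bounded number of real registers, which form a vector $x$. An \emph{instruction} replaces $x$ by $A(x)$ if $\lambda(x)\ge0$ and by $B(x)$ otherwise, where $A$, $B$ and $\lambda$ are affine. Consider an algorithm with a bounded number of lines, made of affine assignments and jumps on affine tests. If it halts within $M$ steps, it can be unrolled into $O(M)$ instructions: keep the current line and the outcomes of the tests in additional registers, and simulate each step by one pass over the lines.

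\begin{lemma}\label{lem:program}
Let $\sigma$ be continuous, piecewise linear and not affine. On any finite set of inputs, a sequence of $M$ instructions is computed by a network of size $O(M)$.
\end{lemma}

\begin{proof}
At some point $b$, the one-sided slopes $s_-$ and $s_+$ of $\sigma$ differ. On a finite set, and for small $\eta>0$,
\[
\sigma(b+\eta a)=\sigma(b)+\eta s_-a+\eta(s_+-s_-)\relu(a).
\]
So we may use ReLU neurons. It suffices to treat one instruction on a finite set. For $H$ large enough, $\beta=\relu(H\lambda(x)+1)-\relu(H\lambda(x))$ is the indicator of $\lambda(x)\ge0$ on this set. Each coordinate $a$ of $A(x)-B(x)$ satisfies
\[
\beta a=\relu\big(a-H(1-\beta)\big)-\relu\big(-a-H(1-\beta)\big).
\]
The result of the instruction is $B(x)+\beta\,(A(x)-B(x))$.
\end{proof}

\begin{lemma}\label{lem:arith}
Let $p>2n$ be a prime. Each of the following maps on integers is computed by $O(\log p)$ instructions:
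\begin{itemize}
\item[(i)] $a\mapsto a\bmod p$, for $0\le a<p^2$;
\item[(ii)] $a\mapsto a^{-1}\bmod p$, for $0<a<p$;
\item[(iii)] $a\mapsto(2n)^a$, for $0\le a<p$.
\end{itemize}
\end{lemma}

\begin{proof}
Given pairs of integers $(u,f)$ and $(v,g)$ with $u\ge v\ge1$, long division replaces $(u,f)$ by $(u,f)-\lfloor u/v\rfloor(v,g)$ as follows. Set $(v',g')=(v,g)$, and double this pair while $2v'\le u$. Then, while $v'\ge v$, subtract $(v',g')$ from $(u,f)$ if $v'\le u$, and halve $(v',g')$. This takes $O(1+\log\lfloor u/v\rfloor)$ steps, which proves (i).

For (ii), run the extended Euclidean algorithm from the pairs $(p,0)$ and $(a,1)$, using this division. There are $O(\log p)$ divisions, and the product of their quotients is at most $p$. The total number of steps is therefore $O(\log p)$. The algorithm finds $f$ with $fa\equiv1\pmod p$ and $|f|<p$, and we add $p$ if $f<0$.

For (iii), start with $z=1$. For $i=\lfloor\log p\rfloor,\dots,0$, if $a\ge2^i$, replace $(a,z)$ by $(a-2^i,(2n)^{2^i}z)$. This is one instruction for each $i$.
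\end{proof}

\begin{lemma}\label{lem:upperlinear}
Let $\sigma$ be continuous, piecewise linear and not affine, and let $T\ge2$. Then $S_\sigma(n,T)=O(T+\log n+\log|\mathcal C_{T-1}|)$.
\end{lemma}

\begin{proof}
Let $C=|\mathcal C_{T-1}|$, and choose a prime $p$ with $2nC^2<p\le4nC^2$. We define integer \emph{messages} $z_t$ on $\mathcal C_t$ for $t<T$, and integer \emph{codes} $y_t$ on $\mathcal C_t$ for $t\le T$. They are related by $y_0=0$ and
\[
y_{t+1}(\gamma)=\sum_{\chi\in\mathcal C_t}\mu_\gamma(\chi)\,z_t(\chi).
\]
We shall ensure that $h_t=y_t\bmod p$ is injective for every $t<T$. This holds for $t=0$.

Let $t\le T-2$ and suppose that $h_t$ is injective. For distinct $\gamma,\gamma'\in\mathcal C_{t+1}$, consider the rational function
\[
\sum_{\chi\in\mathcal C_t}\frac{\mu_\gamma(\chi)-\mu_{\gamma'}(\chi)}{Z+h_t(\chi)}\ \in\ \mathbb F_p(Z).
\]
The numerators have absolute value less than $2n<p$, and between one and $2n$ of them are nonzero. The poles are distinct. So the function is nonzero and has fewer than $2n$ zeros. The zeros for all pairs $\gamma,\gamma'$, together with the points $-h_t(\chi)$, number at most $2n\binom C2+C<p$. Choose $\alpha_t\in\{0,\dots,p-1\}$ outside them, and set
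\[
z_t(\chi)=(h_t(\chi)+\alpha_t)^{-1}\bmod p.
\]
Then $h_{t+1}$ is injective. For the last round, set $z_{T-1}(\chi)=(2n)^{h_{T-1}(\chi)}$. The entries of $\mu_\gamma$ can be read from the digits of $y_T(\gamma)$ in base $2n$, so $y_T$ is injective too.

Put $z_T=0$, and give a vertex of color $\gamma\in\mathcal C_t$ the embedding $(t,y_t(\gamma),z_t(\gamma))$ at time $t$. It determines $\gamma$ for every $t\le T$. A single program performs all the updates. It increments the counter, and computes the new code as $n$ times the message of the vertex plus the sum of the messages of its neighbors. If the counter is now $T$, the new message is $0$. Otherwise the code is less than $2np<p^2$, and the program reduces it modulo $p$. If the counter is $T-1$, it exponentiates. If the counter is $t\le T-2$, it looks up $\alpha_t$ with $O(T)$ instructions, adds it modulo $p$, and inverts. Lemmas~\ref{lem:arith} and~\ref{lem:program} turn this program into a network of size $O(T+\log p)$.
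\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:upperpoly}, and from Lemma~\ref{lem:upperlinear} together with \eqref{eq:count}.

For the lower bounds, suppose that a recurrent GNN whose network $\comb$ has size $S$ simulates $T$ rounds on order $n$. For $I\le T$, its first $I$ iterations form a GNN of total size $IS$. Under this GNN, no two rooted graphs of order at most $n$ with different root colors $\crf^I$ collide. Theorem~\ref{thm:poly} with $I=2$ gives $n<(8(rd)^{2S})^8$, so $S=\Omega(\log n)$. Now let $\sigma$ be piecewise linear. If $T\ge3$, Theorem~\ref{thm:linear}(a) gives $n<3cS\log r$. If $T\ge4$, Theorem~\ref{thm:linear}(b) gives $n^2<4c^2S\log r$.
\end{proof}

\begin{remark}
Both constructions keep a bounded number of values at any time, and on a finite set the identity map is computed by a bounded number of neurons. They can therefore be realized by ordinary layered networks of bounded width, without skip connections. Hence Theorem~\ref{thm:main} remains true for layered networks, and also when one counts weights instead of neurons.
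\end{remark}

\end{document}
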